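# One-Way Star Routing: A 3/2 Barrier on Grids Full of Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Star routing asks for a shortest closed walk that touches an endpoint of every edge holding a customer. Delle Donne and Tagliavini gave a $(3/2+\varepsilon)$-approximation for large two-way grids in which almost every edge has a customer, and asked whether grids admit a PTAS. We study how far such guarantees can go when some streets are one-way.

We show that it is then NP-hard to approximate the problem within $3/2-\varepsilon$, for every fixed $\varepsilon>0$, on strongly connected $n\times n$ grids with unit lengths and a customer on every edge. Under the Exponential Time Hypothesis, this ratio cannot be reached in time $2^{o(n)}$.

For every fixed $\delta>0$, the NP-hardness persists when at most $n^{1+\delta}$ of the roughly $2n^2$ edges are one-way. The exponent $1$ is optimal unless P = NP: with a customer on every edge and at most $\varepsilon n/200$ one-way edges, there is a polynomial-time $(1+\varepsilon)$-approximation.

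## 1 Introduction

A truck delivers newspapers in a city laid out as a grid. From any crossing, the driver can serve the adjacent blocks on foot, so the route only has to touch one end of each block with a subscriber. Delle Donne and Tagliavini [5] called the search for a shortest such route STAR ROUTING, or STAR. They proved it NP-complete on grids, and gave a $(3/2+\varepsilon)$-approximation for large grids with customers on almost every edge. They also asked whether the grid case has a PTAS.

Street orientation is among the practical features that their model explicitly leaves out. We put it back. A *street grid* is an $n\times n$ grid graph, $n\ge2$, in which each edge is either two-way or one-way, and every vertex can be reached from every other.

> **ONE-WAY STAR**
>
> INSTANCE: A street grid $G=(V,E)$, a non-empty set $X\subseteq E$, and a positive integer $K$.
>
> QUESTION: Is there a closed walk of at most $K$ edges that obeys all directions and contains an endpoint of every edge of $X$?

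All our lower bounds have $X=E$. For two-way grids this case has a PTAS [4]. We show that a vanishing fraction of one-way edges makes every fixed ratio below $3/2$ NP-hard to achieve.

```
T1 → T2 → T3 → T4
↓    ↓    ↓    ↓
M1 → M2 → M3 → M4
↓    ↓    ↓    ↓
B1 → B2 → B3 → B4
```

*Fig. 1. Two trips can serve this neighborhood, but not if they visit both $B_1$ and $T_4$.*

Figure 1 shows the source of the difficulty. Suppose the truck crosses this neighborhood twice. If one trip visits $B_1$ and the other visits $T_4$, the edge $M_2M_3$ is not served. So one of those corners is skipped, which obliges the truck to visit the adjacent crossings in the surrounding neighborhoods. Such obligations can encode a formula. If returning for another trip is expensive, then satisfiability decides between two expensive trips and three.

**Related work.** STAR with $X=E$ is the *tour cover* problem of Arkin, Halldórsson and Hassin [1]. Könemann et al. [7] gave a $3$-approximation for it, which Nguyen [9] extended to arbitrary $X$. Cohen-Addad et al. [4] gave a PTAS for tour cover in undirected planar graphs. For directed tour cover, Nguyen [10] gave a logarithmic approximation.

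On general graphs, STAR is at least as hard to approximate as VERTEX COVER [5], for which a recent preprint gives NP-hardness of every factor below $2$ [11]. That argument uses a complete graph as the road network, and says nothing about grids. We know of no earlier result that rules out a PTAS for directed tour cover in planar digraphs.

Papadimitriou [12] showed that mixing one-way and two-way streets makes the Chinese postman problem NP-complete. Closest to our intermediate problem is the work of Beerenwinkel et al. [2], who cover a general acyclic digraph by few paths so that prescribed pairs of vertices lie on a common path. That problem is easy for two paths and hard for three. In ours, one vertex of each pair suffices, and the pairs are exactly the edges of a grid.

We reduce from a problem of de Berg et al. [3]. Representing a variable by an even cycle is customary in planar reductions [8], and turning a number of paths into a tour length through a costly return is folklore. The new ingredients are the grid gadgets, and a construction that needs only a thin strip of one-way edges.

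**Organization.** Section 2 proves that it is NP-complete to decide whether two paths can cover an acyclically oriented grid. Section 3 derives the $3/2-\varepsilon$ lower bound for grids in which all edges are one-way. Section 4 obtains it with at most $n^{1+\delta}$ one-way edges. Section 5 shows that $o(n)$ one-way edges have a negligible effect on grids full of customers. Section 6 lists open questions.

**Notation.** Paths and cycles may repeat vertices and edges, and obey directions unless we say otherwise. We write $\ell(S)$ for the number of edges of $S$, counting repetitions, and OPT for the length of an optimal solution. A family of paths *visits* the vertices that lie on some member, and *skips* the rest. It *covers* an edge if it visits an endpoint, and covers a graph if it covers all its edges. ETH stands for the Exponential Time Hypothesis. Throughout, $0<\varepsilon<1/2$.

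## 2 Two paths are hard, even for acyclic grids

An instance of GRID EMBEDDED SAT is a CNF formula, with at most three literals per clause and at most three occurrences per variable, together with a drawing of its incidence graph in the $N\times N$ grid. Variables and clauses are drawn as distinct grid points, and incidences as internally disjoint grid paths.

**Theorem 1 (de Berg et al. [3]).** *GRID EMBEDDED SAT is NP-hard. Under ETH, it cannot be solved in time $2^{o(N)}$.*

The second claim is Theorem 20 in the arXiv version of [3]. The first follows from its proof, which is a polynomial-time reduction.

We will assemble small *bricks* into *tiles*, and tiles into a *district* that represents the formula.

**Bricks.** Let $w\in\{2,3,4,5\}$ and $e,f\in\{T,M,B\}$. The brick $[w;e,f]$ is a grid with $w$ columns and three rows, called $T$, $M$, $B$ from top to bottom. Its vertices are $T_i,M_i,B_i$ for $1\le i\le w$. Horizontal edges point right. Vertical edges point away from row $e$ in the first $\lceil w/2\rceil$ columns, and toward row $f$ in the others.

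The *entry* of the brick is the leftmost vertex of row $e$, and its *exit* is the rightmost vertex of row $f$. Every brick is acyclic, and each of its rows lies on a path from the entry to the exit.

Bricks of width $2$ or $3$ are *fillers*. The only wider bricks we use are $[4;T,B]$, shown in Figure 1, the three bricks of Figure 2, and their top-to-bottom mirror images. Their *ports* are their corners other than the entry and the exit. Fillers have no ports.

```
     [4;T,M]                 [5;M,B]                   [5;T,B]

T1 → T2 → T3 → T4    T1 → T2 → T3 → T4 → T5    T1 → T2 → T3 → T4 → T5
↓    ↓    ↓    ↓     ↑    ↑    ↑    ↓    ↓     ↓    ↓    ↓    ↓    ↓
M1 → M2 → M3 → M4    M1 → M2 → M3 → M4 → M5    M1 → M2 → M3 → M4 → M5
↓    ↓    ↑    ↑     ↓    ↓    ↓    ↓    ↓     ↓    ↓    ↓    ↓    ↓
B1 → B2 → B3 → B4    B1 → B2 → B3 → B4 → B5    B1 → B2 → B3 → B4 → B5
```

*Fig. 2. The remaining bricks with ports.*

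**Lemma 2.** *Suppose that at most two paths inside a brick cover it. Then they skip*

1. *$B_1$ or $T_4$, if the brick is $[4;T,B]$;*
2. *$B_1$, $T_4$ or $B_4$, if it is $[4;T,M]$;*
3. *$T_1$ or $B_1$, if it is $[5;M,B]$;*
4. *$B_1$, if it is $[5;T,B]$.*

*Proof.* Call three sets of vertices *unrelated* if no path leads from one of them to another. Two paths cannot meet three unrelated sets. In every case the paths visit $M_2$ or $M_3$, because these vertices are adjacent.

In case 1, the sets $\{B_1\},\{M_2,M_3\},\{T_4\}$ are unrelated. In case 2, the sets $\{B_1\},\{M_2\},\{T_4\}$ are unrelated, and so are $\{B_4\},\{M_3\},\{T_4\}$. In case 3, the sets $\{T_1\},\{M_2,M_3\},\{B_1\}$ are unrelated. In case 4, the sets $\{B_1\},\{M_2,M_3\},\{T_4,T_5\}$ are unrelated, and the paths must meet the last two. ∎

**Lemma 3.** *Choose no port if the brick is a filler, any one port if its width is $4$, and one port in each of the first and last columns if its width is $5$. Then two paths from the entry to the exit cover the brick, and the only vertices they skip on its boundary are the chosen ports.*

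*Proof.* The boundary of the brick is the union of two paths from the entry to the exit. For a filler they skip at most one vertex, so they cover it.

In a wider brick, columns $1$ and $2$ are oriented alike, and so are columns $w-1$ and $w$. Hence a path can cut the corner at a chosen port, going through $M_2$ instead of a port in the first column, or through $M_{w-1}$ instead of a port in the last. After these changes, the skipped vertices are the chosen ports and one interior vertex. No two of them are adjacent. ∎

Both lemmas carry over to mirror images. They also carry over if we reverse all edges of a brick and exchange its entry and exit.

**Tiles.** A tile has $8$ columns and $6$ rows. We write $(i,j)$ for its vertex in column $i$ and row $j$, with $(0,0)$ at the upper left. The *color* of this vertex is $(i+j)\bmod 2$. The upper three rows and the lower three rows are filled with bricks, from left to right, as follows.

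| Tile | Upper half | Lower half | Ports |
|---|---|---|---|
| blank | four copies of $[2;T,T]$ | four copies of $[2;B,B]$ | none |
| ring | $[4;T,B]\,[4;B,T]$ | $[4;B,T]\,[4;T,B]$ | $(0,2),(3,0),(4,0),(7,2),(7,3),(4,5),(3,5),(0,3)$ |
| $P$ | $[4;T,M]\,[2;M,T]\,[2;T,T]$ | $[3;B,M]\,[5;M,B]$ | $(0,2),(3,0),(3,2),(3,3),(3,5),(7,3)$ |
| $\mathbf 0$ | $[5;T,B]\,[3;B,T]$ | four copies of $[2;B,B]$ | $(0,2),(4,0)$ |

The tiles $Q$ and $\mathbf 1$ are the images of $P$ and $\mathbf 0$ under the reflection $(i,j)\mapsto(i,5-j)$, which exchanges the colors. The ports of a ring are the two middle vertices of each of its sides. In the other tiles, every port on the tile's boundary is in one of these eight positions.

A *plan* is a rectangular array of tiles that obeys two rules.

- Each $P$ or $Q$ has rings to its left, above it and below it, and a blank to its right.
- Each $\mathbf 0$ or $\mathbf 1$ has a ring to its left, and blanks on its other three sides.

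A plan is *satisfiable* if we can give each ring a value in $\{0,1\}$ so that rings sharing a side agree, and the following conditions hold. Here $x_\leftarrow,x_\uparrow,x_\downarrow$ denote the values of the rings next to the tile in question, and $1$ means true.

$$
P:\ \neg x_\leftarrow\vee x_\uparrow\vee\neg x_\downarrow,\qquad
Q:\ x_\leftarrow\vee x_\uparrow\vee\neg x_\downarrow,\qquad
\mathbf 0:\ \neg x_\leftarrow,\qquad
\mathbf 1:\ x_\leftarrow .
$$

**Districts.** Take a plan with $p$ rows and $q$ columns. At the right end of each row of tiles, append $[3;T,B]$ to the upper half and $[3;B,T]$ to the lower half. We get a grid with $6p$ rows and $8q+3$ columns, partitioned into bricks. Reverse every brick that lies in a lower half.

Now order the bricks. Take the rows of tiles from top to bottom. In each, list the upper half from left to right, and then the lower half from right to left. By the table, the exit of each brick is adjacent to the entry of the next. Direct every edge joining two different bricks from the earlier brick to the later one.

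The result is the *district* $D$ of the plan. It is acyclic. Its first entry $s$ is its upper left corner, and its last exit $t$ is its lower left corner. Every vertex of $D$ lies on a path from $s$ to $t$.

**Lemma 4.** *If at most two paths of $D$ cover $D$, then the plan is satisfiable. If the plan is satisfiable, then two paths from $s$ to $t$ cover $D$.*

*Proof.*

**Paths to values.** A path that leaves a brick never returns to it, so Lemma 2 applies to every brick.

Consider the eight ports of a ring, in the cyclic order of the table. Their colors alternate. Consecutive pairs alternately belong to one brick, in which case at least one is skipped, and are adjacent, in which case at most one is skipped. Going around the ring, we find that the skipped ports are exactly those of one color. Let this color be the value of the ring.

Suppose that a skipped port of color $c$ faces a neighboring ring. It is adjacent to a port of that ring of color $1-c$, which must be visited. Thus that ring has value $c$. In particular, rings sharing a side agree.

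In a tile $P$, one of $(0,2)$, $(3,0)$, $(3,2)$ is skipped, by case 2 of Lemma 2. If $(3,2)$ is skipped, then $(3,3)$ is visited, and $(3,5)$ is skipped by case 3. Hence one of $(0,2)$, $(3,0)$, $(3,5)$ is skipped. These ports face left, up and down, and have colors $0$, $1$ and $0$. So the condition of $P$ holds.

In a tile $\mathbf 0$, the port $(0,2)$ is skipped by case 4, so $x_\leftarrow=0$. Reflection gives the conditions of $Q$ and $\mathbf 1$.

**Values to paths.** We choose ports for Lemma 3. In a ring of value $c$, choose the four ports of color $c$, one in each brick. In a tile $\mathbf 0$, choose both ports. In a tile $P$, pick one true literal, and choose accordingly:

- $(0,2),(3,3),(7,3)$ for the literal $\neg x_\leftarrow$;
- $(3,0),(3,3),(7,3)$ for the literal $x_\uparrow$;
- $(3,2),(3,5),(7,3)$ for the literal $\neg x_\downarrow$.

Treat $Q$ and $\mathbf 1$ by reflection. No two chosen ports of one tile are adjacent. A chosen port of color $c$ on the boundary of a tile faces either a blank or a ring of value $c$, so the vertex opposite it is not chosen.

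Concatenate the paths given by Lemma 3, in the order of the bricks. We obtain two paths from $s$ to $t$ that cover every brick. An uncovered edge between two bricks would join two chosen ports, and there is no such edge. ∎

**Lemma 5.** *Given an instance of GRID EMBEDDED SAT, we can build in polynomial time a plan with $O(N)$ rows and columns that is satisfiable if and only if the formula is.*

*Proof.* A *wire* is a set of rings connected through shared sides. All its rings have the same value.

```
. . . o 0
. o o P .
o o . o o
. o o Q .
. . . o 1
```

*Fig. 3. An inverter. Rings are drawn as `o` and blanks as dots.*

In Figure 3, let $x$ and $y$ be the values of the wires at the left and right ends of the middle row. The ring above $P$ has value $0$, so $P$ demands $\neg x\vee\neg y$. The ring below $Q$ has value $1$, so $Q$ demands $x\vee y$. The arrangement therefore imposes exactly $x\ne y$.

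Replace each point of the $N\times N$ grid by a square box of tiles, whose side is a sufficiently large odd constant. Tiles are blank unless specified. If the point is used by the drawing and is not a clause, run straight wires from the center of the box to the midpoints of the sides through which the drawing leaves. This creates one wire per variable, reaching the boxes of its clauses.

In the box of a clause, put a tile $Q$ at the center. Select three sides of the box that include all those used by the drawing. Join the left, upper and lower neighbors of $Q$ to the midpoints of these sides by three wires that do not touch. This is possible because we may match them in cyclic order. Give each wire a horizontal stretch with room for an inverter surrounded by blanks.

On a used side, insert the inverter if the sign of the variable in the clause differs from the corresponding sign in $Q$. On an unused side, end the wire inside the box at a tile $\mathbf 0$ or $\mathbf 1$ that falsifies the corresponding literal of $Q$. The box now imposes exactly the clause. There are finitely many combinations of sides and signs, so one box size suffices. ∎

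Since two given paths are easy to check, Theorem 1 and Lemmas 4 and 5 yield the following.

**Theorem 6.** *It is NP-complete to decide whether an acyclically oriented rectangular grid can be covered by two paths.*

## 3 A lower bound for grids full of customers

We now place a district in a city where returning to it is expensive. A *pass* of a cycle through $D$ is a maximal stretch of the cycle inside $D$. Since $D$ is acyclic, a cycle that covers $D$ alternates between passes and stretches outside $D$. By Lemma 4, it makes at least three passes if the plan is unsatisfiable.

**Theorem 7.** *For every fixed $\varepsilon$, it is NP-hard to approximate ONE-WAY STAR within $3/2-\varepsilon$, even if $X=E$ and every edge is one-way. Under ETH, no algorithm achieves this ratio on these instances in time $2^{o(n)}$.*

*Proof.* Take the plan of Lemma 5, with $p$ rows and $q$ columns, and let $a=6p$. Append blank columns, updating $q$, until
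$$n:=8q+4>\frac{3(a+1)}{2\varepsilon}.$$
The district $D$ now has $a$ rows and $n-1$ columns. Number the rows and columns of the $n\times n$ grid from $0$, starting at the upper left. Put $D$ in rows $0,\dots,a-1$ and columns $1,\dots,n-1$.

The remaining vertices form a simple path $H$, as follows. It starts just below $t$, and sweeps rows $a,\dots,n-1$ within columns $1,\dots,n-1$, alternately rightward and leftward. Since $n-a$ is even, the sweep ends in column $1$. Then $H$ steps into column $0$ and climbs to the top, ending next to $s$.

Direct the edges of $H$ forward. Direct every other edge between vertices of $H$ from the later vertex to the earlier one. Edges between $D$ and row $a$ point out of $D$, and edges between $D$ and column $0$ point into $D$.

Any path of $D$ from $s$ to $t$, together with $H$, forms a simple cycle, which we call a *lap*. Every vertex lies on a lap, so the grid is strongly connected. Let $X=E$.

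**Satisfiable formulas.** The two paths of Lemma 4 give two laps. Their concatenation covers $D$ and visits every vertex outside it. Hence $\mathrm{OPT}\le 2n^2$.

**Unsatisfiable formulas.** The path $H$ has $(n-a)n+a$ vertices. A cycle that leaves $D$ lands on one of the first $n-1$ of them, and can reenter $D$ only from one of the last $a$. In between, each step advances at most one position along $H$. So every stretch outside $D$ has length at least $(n-a-1)n$. A feasible cycle has at least three such stretches, and therefore
$$
\mathrm{OPT}\ge 3(n-a-1)n=\frac32\Bigl(1-\frac{a+1}{n}\Bigr)\,2n^2>\Bigl(\frac32-\varepsilon\Bigr)2n^2 .
$$

**Running time.** The construction takes polynomial time, and $n=O(N/\varepsilon)$. A $(3/2-\varepsilon)$-approximation distinguishes the two cases, so both claims follow from Theorem 1. ∎

**Corollary 8.** *Unless P = NP, neither ONE-WAY STAR nor directed tour cover in unweighted planar digraphs has a PTAS.*

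The general algorithm of [5] first chooses a vertex cover and then a route through it. On the instances above, each task is easy by itself. The grid is bipartite, so a minimum vertex cover is readily found. Given any vertex cover $C$, bipartite matching finds the least number $w$ of paths of $D$ that visit all vertices of $C$ in $D$ [6]. Then $w$ laps visit $C$ at cost at most $wn^2$, while every cycle through $C$ costs at least $w(n-a-1)n$. The hardness lies in choosing a cover that has a short route.

## 4 A lower bound for grids with few one-way streets

If most edges are two-way, a single return to $D$ may be much cheaper than covering the rest of the city. We compensate by using many copies of $D$, each of which needs its own passes.

**Lemma 9.** *For every $\varepsilon$ there is a constant $c$ with the following property. Given an instance of GRID EMBEDDED SAT and an integer $n\ge cN$, we can build, in time polynomial in $n$, a number $K$ and an $n\times n$ street grid with at most $cNn$ one-way edges. For $X=E$, we have $\mathrm{OPT}\le K$ if the formula is satisfiable, and $\mathrm{OPT}>(3/2-\varepsilon)K$ otherwise.*

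*Proof.* Let $D$ be the district of the plan of Lemma 5, with $a$ rows and $b$ columns. Let $h$ be the least integer greater than $(6b+15)/\varepsilon$. Choose $c$ so that $cN\ge2(a+h+1)$, and number rows and columns as before.

Put $r=\lfloor (n-1)/(b+1)\rfloor$ copies of $D$ side by side in rows $1,\dots,a$. The first starts in column $1$, and each is followed by one free column. Since $r\ge1$, we have
$$n\le(r+1)(b+1)\le2r(b+1).\tag{1}$$

Divide the other vertices into *zones* $Z_1,\dots,Z_h$.

- $Z_h$ consists of row $0$, column $0$, and all rows from $a+h$ on.
- For $2\le i<h$, the zone $Z_i$ is row $a+i$ without column $0$.
- $Z_1$ is what remains, namely row $a+1$ without column $0$, and the free vertices between and after the copies.

Each zone is connected, and we make all edges inside it two-way. For $1\le i<h$, the *gate* $g_i$ is the vertical edge from row $a+i$ down to row $a+i+1$, in column $n-1$ if $i$ is odd and in column $1$ if $i$ is even. It points from $Z_i$ to $Z_{i+1}$. Every other edge between two zones points from the higher index to the lower.

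The copies are adjacent only to $Z_1$ and $Z_h$. Edges between a copy and $Z_h$ point into the copy, and edges between a copy and $Z_1$ point out of it. All one-way edges lie in rows $0,\dots,a+h$, so there are at most $2n(a+h+1)\le cNn$ of them.

A *lap* crosses one copy from $s$ to $t$ and steps down into $Z_1$. It follows the rows through $g_1,\dots,g_{h-1}$, and returns to $s$ along row $a+h$, column $0$ and row $0$. Its length is at most $ab+(h+2)n$. Every lap meets every zone and contains the upper left corner of the grid, and every vertex of a copy lies on a lap. Thus the grid is strongly connected.

**Satisfiable formulas.** Concatenate two laps per copy, chosen by Lemma 4. For each zone, splice in a traversal of a doubled spanning tree. The resulting cycle covers every copy and visits all other vertices. Using $rab\le n^2$ and (1), we get
$$
\mathrm{OPT}\le 2r\bigl(ab+(h+2)n\bigr)+2n^2\le 2r(h+2)n+4n^2\le 2rn(h+4b+6)=:K.
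$$

**Unsatisfiable formulas.** A feasible cycle makes at least three passes through each copy. Between any two consecutive passes, it travels from $Z_1$ to $Z_h$ outside the copies. The zone index increases only at a gate, and only by one. So this stretch uses $g_1,\dots,g_{h-1}$, and their first uses come in this order. Consecutive gates are $n-2$ columns apart, so the stretch has length at least $(h-2)(n-2)$. Since $n>h$,
$$
\frac{\mathrm{OPT}}K\ge\frac32\cdot\frac{h-2}{h+4b+6}\cdot\frac{n-2}{n}
\ge\frac32\Bigl(1-\frac{4b+8}{h}-\frac2h\Bigr)>\frac32-\varepsilon .
$$
∎

**Theorem 10.** *Fix $\varepsilon$ and $\delta>0$, and consider ONE-WAY STAR with $X=E$.*

1. *It is NP-hard to approximate within $3/2-\varepsilon$, even with at most $n^{1+\delta}$ one-way edges.*
2. *Under ETH, it has no polynomial-time $(3/2-\varepsilon)$-approximation, even with at most $n(\log_2 n)^{1+\delta}$ one-way edges.*

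*Proof.* We may assume that $\delta\le1$ and that $N$ is large. For the first claim, apply Lemma 9 with $n=\lceil(cN)^{1/\delta}\rceil$. This is polynomial in $N$, and $cN\le n^\delta$.

For the second, apply it with $n=2^{\lceil (cN)^{1/(1+\delta)}\rceil}$, so that $cN\le(\log_2n)^{1+\delta}$. Any time polynomial in $n$ is $2^{o(N)}$, and Theorem 1 applies. ∎

## 5 An approximation algorithm for grids with even fewer one-way streets

With $o(n)$ one-way edges and a grid full of customers, we can ignore the directions and repair the route afterwards. The reason is that every one-way edge has a short detour.

**Lemma 11.** *In an $n\times n$ street grid with $k$ one-way edges, every one-way edge $u\to v$ has a path from $v$ to $u$ of length at most $8k+4n$.*

*Proof.* Let $J$ be the union of the boundaries of all faces incident to a one-way edge, possibly including the outer face. It has at most $8k+4n$ vertices. Let $R$ be the set of vertices reachable from $v$ inside $J$. It suffices to prove that $u\in R$.

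Suppose not, and let $F$ be the set of edges of $J$ with exactly one endpoint in $R$. Then $F$ contains $uv$, and all its edges are one-way and point into $R$.

A face incident to an edge of $F$ has its whole boundary in $J$. Walking around that boundary, ignoring directions, we alternately enter and leave $R$. Hence the face lies to the left of as many edges of $F$ as it lies to the right of.

Direct the dual of each edge of $F$ from its left face to its right face. Every face has equal in-degree and out-degree, so these dual edges contain a simple directed cycle. This cycle is a closed curve with vertices of the grid on both sides. All edges that cross it are one-way, and they all cross it in the same direction. This contradicts strong connectivity. ∎

**Theorem 12.** *Let $G$ be an $n\times n$ street grid with $k$ one-way edges, and let $S$ be a cycle that covers $X$ but ignores directions. In polynomial time we can build a feasible solution of length at most $\ell(S)+2k(8k+4n)$.*

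*Proof.* View $S$ as a connected multigraph with even degrees. While some edge has at least three copies, delete two of them. An Euler tour of what remains visits the same vertices, and uses each edge at most twice. It therefore makes at most $2k$ moves in a forbidden direction. Replace each by a shortest legal path, and apply Lemma 11. ∎

Ignoring directions cannot increase the optimum. Also, a vertex covers at most four edges, so $\mathrm{OPT}\ge|X|/4$ unless a single vertex covers $X$. If $|E-X|=o(|E|)$ and $k=o(n)$, the repair thus costs $o(\mathrm{OPT})$, and the $(3/2+\varepsilon)$ guarantee of [5] survives on large square grids. When $X=E$ we can do better.

**Corollary 13.** *For every fixed $\varepsilon$, there is a polynomial-time $(1+\varepsilon)$-approximation for ONE-WAY STAR with $X=E$ and at most $\varepsilon n/200$ one-way edges.*

*Proof.* Ignore directions, and run the PTAS for tour cover in undirected planar graphs [4] with ratio $1+\varepsilon/2$. Then apply Theorem 12. Since $k\le n$ and $\mathrm{OPT}\ge|E|/4\ge n^2/4$, the repair costs at most
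$$24kn\le\frac{24\varepsilon}{200}\,n^2\le\frac\varepsilon2\,\mathrm{OPT}.$$
∎

## 6 Open questions

We do not know whether $3/2$ is the exact approximation threshold for street grids. Three paths visit every vertex of our districts, so they cannot give a larger gap. Nor can acyclic districts give an NP-hard gap between one pass and two, unless P = NP. Indeed, covering an acyclic digraph by one path is a 2-SAT problem, with a clause $u\vee v$ for each edge and a clause $\neg u\vee\neg v$ for each pair of mutually unreachable vertices. Is there a $3/2$-approximation, or can districts with many passes widen the gap?

For $X=E$, our results leave a narrow range undecided. With $o(n)$ one-way edges, every fixed ratio above $1$ is achievable. With $n(\log_2 n)^{1+\delta}$ of them, ETH excludes every fixed ratio below $3/2$. Is there a PTAS for $O(n)$, or even $O(n\log n)$, one-way edges?

Finally, our vertical streets change direction from one block to the next. It would be interesting to know whether a PTAS exists when every row and every column is either entirely two-way or one-way in a single direction.
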